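# Minimax-Order Optimal Momentum for High-Dimensional Stochastic Approximation under Unknown Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a learner that seeks the minimizer of an unknown $\mu$-strongly convex, $L$-smooth function on $\mathbb R^d$ from unbiased gradient measurements of variance at most $\sigma^2$. Its regret is the expected sum of squared gradients at the $n$ points it tries. Robbins–Monro algorithms for age-optimal sampling are scalar learners of this kind, and momentum has been proposed, without analysis, to improve them. Let $\kappa=L/\mu$. With vanishing deterministic step sizes, the worst-case coefficient of $\sigma^2\ln n$ in the Robbins–Monro regret is at least $\kappa/4$. We give a momentum algorithm whose coefficient is at most $\sqrt\kappa$ in every dimension. Our main result is the converse. If $\kappa>1$ is fixed and $d/\ln n\to\infty$, every adaptive randomized algorithm has worst-case coefficient at least $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, already on quadratics with isotropic Gaussian noise. Momentum is then minimax optimal within a factor of four. The order of the dimension condition is sharp: on the same quadratics, the minimax coefficient tends to $1$ if $d/\ln n\to0$. Finally, we apply the algorithm to stop-and-wait sampling over an unreliable channel with finite fourth delay moment and no frequency constraint.

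## I. Introduction

Many real-time systems tune their parameters while they operate, so every poor trial has a cost. Sampling for a small Age of Information (AoI) is an example. Over an unreliable channel with two-way delay, the optimal stop-and-wait sampler is a threshold rule [2]. When the channel statistics are unknown, the threshold can be learned by the Robbins–Monro algorithm [3], [4], and the AoI regret is controlled by the summed squared errors of all thresholds used.

He *et al.* [1] obtained logarithmic regret in this way. Their step size is set from a lower bound on an unknown slope, and they observed large oscillations. They added momentum and reported an improvement in simulations, but gave no analysis of it. This raises a question about stochastic approximation in general: can momentum reduce the regret caused by noise, and by how much?

Earlier work suggests that it cannot. Acceleration improves the transient term of the error but not the leading noise term [5]. Constant momentum is equivalent to a rescaled step when steps are small [6], and it does not improve the sample complexity on quadratics with persistent noise [7]. Averaging [8] and recursive regularization [9] produce an accurate output, but their guarantees do not concern the points tried. Ge *et al.* [10] showed that on some least-squares problems, stochastic gradient descent must infinitely often try points that are suboptimal by nearly a condition number.

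The classical theory of cumulative cost suggests that momentum is unnecessary. Lai and Robbins [11] and Wei [12] showed that in fixed dimension one can estimate the curvature and asymptotically do as well as if it were known. Their results do not say how long this takes as the dimension grows.

Lower bounds of order $\sqrt\kappa$ are known for the number of exact gradients [13]–[16], and chain constructions extend to specially designed state-dependent noise [17]. Such arguments need more dimensions than queries. To our knowledge, the minimax regret under ordinary additive noise has not been determined as a function of $\kappa$.

This paper makes the following contributions.

- For smooth strongly convex functions and bounded-variance noise, a momentum algorithm has regret at most $\sqrt\kappa\,\sigma^2\ln n+O(1)$ in every dimension (Theorem 1). The constant momentum and step sizes of [1] leave the worst-case coefficient at least $\kappa/4$ on linear problems (Proposition 1).
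- If $d/\ln n\to\infty$, no algorithm improves the coefficient $\sqrt\kappa$ by more than a factor of four, even on quadratics with isotropic Gaussian noise (Theorem 2). The horizon may be nearly exponential in $d$.
- If $d/\ln n\to0$, the minimax coefficient on those quadratics is $1$ (Theorem 3). Unknown curvature therefore stops being free at $d\asymp\ln n$.
- For the sampling problem of [1] without a frequency constraint, we obtain a regret bound for a momentum sampler under a fourth-moment assumption (Corollary 2).

Section II sets up the problem, Section III develops the algorithm, and Section IV states the main results. Section V returns to sampling. Section VI proves the theorems and Section VII concludes. The remaining proofs are in the appendices.

## II. Problem Formulation

### A. System Model

Let $f:\mathbb R^d\to\mathbb R$ be unknown, with minimizer $\theta$. At step $k$ the learner chooses $x_k$ as a measurable function of its earlier observations and an independent random seed. It then observes
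$$y_k=\nabla f(x_k)+\xi_k .$$
We write $\mathbb E_k$ for expectation given everything before $y_k$, and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $f(0)-f(\theta)\le\Delta$. The noise satisfies $\mathbb E_k\xi_k=0$ and $\mathbb E_k|\xi_k|^2\le\sigma^2$.

### B. Cumulative Regret

The regret is
$$R_n=\sum_{k=1}^n\mathbb E|\nabla f(x_k)|^2. \tag{1}$$
It is the avoidable part of the cost $\sum_k\mathbb E|y_k|^2$ of regulating the response to zero. For a scalar linear response, it is the squared slope times the expected cost $\sum_k\mathbb E(x_k-\theta)^2$ studied in [1], [11].

### C. Problem Formulation

Let $\mathcal Q_d$ be the set of instances of Assumption 1 in which
$$f(x)=\tfrac12x^\top Hx-b^\top x,\qquad \mu I\preceq H\preceq LI,\qquad \xi_k\overset{\text{i.i.d.}}{\sim}\mathcal N\big(0,\tfrac{\sigma^2}{d}I\big).$$

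**Problem 1.** Determine the growth of
$$R_n^\star(d)=\inf_{\text{learners}}\ \sup_{\mathcal Q_d}R_n ,$$
where the learner may know $n,d,\mu,L,\sigma,\Delta$ and has unlimited memory and computation.

In all asymptotic statements, the positive numbers $\mu,L,\sigma,\Delta$ are fixed and $n\to\infty$.

## III. Problem Resolution

### A. The Robbins–Monro Perspective

The momentum recursion of [1] has the form
$$m_k=(1-a)m_{k-1}+ay_k,\qquad x_{k+1}=x_k-\eta_km_k, \tag{2}$$
and $a=1$ gives the Robbins–Monro algorithm. Run (2) from $m_0=x_1=0$ on the scalar problem $f'(x)=h(x-\theta)$ with i.i.d. $\mathcal N(0,\sigma^2)$ noise. Put $\rho_h=\limsup_n R_n/(\sigma^2\ln n)$.

**Proposition 1.** Suppose that either (i) $a=1$ and the steps $\eta_k>0$ are deterministic and tend to zero, or (ii) $a\in(0,1]$ is constant and $\eta_k=c/(k+2)$ with $c>0$. Then
$$\max\{\rho_\mu,\rho_L\}\ge\frac{(1+\kappa)^2}{4\kappa}. \tag{3}$$
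In case (ii), for every $a$, we have $\rho_h=(ch)^2/(2ch-1)$ if $2ch>1$, and $\rho_h=\infty$ otherwise.

The proof is in Appendix D. The formula for $a=1$ is classical [11], and the proposition is in the spirit of [6], [10].

A flat response needs a gain of order $1/(\mu k)$, and a steep response turns that gain into amplified noise. A constant $a$ does not resolve this conflict. It averages about $1/a$ observations, whereas the iterate moves on the time scale $k$.

### B. An Online Algorithm

We make two changes to (2). The memory grows with $k$, and a fraction $1/\sqrt\kappa$ of each observation bypasses the average.

**Algorithm 1.** Set $\beta=1/\sqrt\kappa$, $A_k=k+2\sqrt\kappa$ and $m_0=x_1=0$. For $k=1,2,\dots$:

- **Step 1: Observe** $y_k$ at $x_k$.
- **Step 2: Update the momentum:**
$$m_k=\frac{A_k\,m_{k-1}+2y_k}{A_k+2}. \tag{4}$$
- **Step 3: Move:**
$$x_{k+1}=x_k-\frac1{\mu A_k}\Big(\beta y_k+\frac{1-\beta}{2}\,m_k\Big). \tag{5}$$

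The algorithm stores two vectors and uses only $\mu$ and $L$.

The form of the update is known. It is quasi-hyperbolic momentum [18], a reparametrization of Nesterov's scheme [19], whose potential function we use. The same ratio of step size to momentum factor appears, with constant parameters, in [20] for noise that vanishes at the optimum. Growing memory is used in [21] for power-law regression.

## IV. Theoretical Analysis

We first bound the regret of Algorithm 1.

**Theorem 1.** Under Assumption 1, for all $d$ and $n$, Algorithm 1 satisfies
$$R_n\le\sqrt\kappa\,\sigma^2\ln\Big(1+\frac n{\sqrt\kappa}\Big)+8L\Delta .$$

The main result shows that no learner does substantially better in high dimension.

**Theorem 2.** Let $\kappa>1$. If $d_n/\ln n\to\infty$, then
$$\liminf_{n\to\infty}\frac{R_n^\star(d_n)}{\sigma^2\ln n}\ge\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}. \tag{6}$$
This remains true if $b$ is known and the supremum is restricted to matrices with $\operatorname{tr}H^{-1}\le4d_n/L$.

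**Remark 1.** The constant in (6) is the constant in (3) with $\kappa$ replaced by $\sqrt\kappa$. By Theorem 1, the minimax coefficient for $d/\ln n\to\infty$ lies between $\sqrt\kappa/4$ and $\sqrt\kappa$. This holds both on $\mathcal Q_d$ and on the whole class of Assumption 1.

The order of the dimension condition cannot be weakened.

**Theorem 3.** If $d_n/\ln n\to0$, then $R_n^\star(d_n)/(\sigma^2\ln n)\to1$.

Theorems 1–3 are proved in Section VI.

The factor $\sqrt\kappa$ also governs the regret in function values, $\widetilde R_n=\sum_{k\le n}\mathbb E[f(x_k)-f(\theta)]$. For a quadratic with noise covariance $\Sigma$, the benchmark is $B\ln n$ with $B=\frac12\operatorname{tr}(H^{-1}\Sigma)$. A learner that knows $H$ attains it asymptotically with the gain $H^{-1}/k$.

**Corollary 1.** For a quadratic with $\mu I\preceq H\preceq LI$ and noise with $\mathbb E_k\xi_k=0$ and $\mathbb E_k\xi_k\xi_k^\top\preceq\Sigma$, Algorithm 1 satisfies
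$$\widetilde R_n\le\sqrt\kappa\,B\ln(1+n/\sqrt\kappa)+2L|\theta|^2 .$$
Conversely, let $\kappa>1$ and $d_n/\ln n\to\infty$. For large $n$, every learner has $\widetilde R_n\ge\frac1{16}\sqrt\kappa\,B\ln n$ on some instance in $\mathcal Q_{d_n}$.

The proof is in Appendix E.

## V. Momentum-Based Age Optimal Sampling

Consider the model of [1] without a frequency constraint. Packets are sent one at a time and have i.i.d. delays, with forward delay $D^F$ and round-trip delay $D$. Each packet is lost independently with probability $\alpha<1$, and reliable feedback reports the outcome.

Epoch $k$ starts at the sampling time $S_k$ of the $k$-th successful packet. We take $S_1=0$, with initial age zero. The epoch contains that packet, whose round-trip delay is $D_{k,1}$, and then $M_k-1$ lost packets with delays $D_{k,j}$, $2\le j\le M_k$. Put $V_k=\sum_{j=2}^{M_k}D_{k,j}$.

The rule with threshold $\gamma$ waits $(\gamma-D_{k,1})^+$ after the successful packet is acknowledged, and does not wait after a loss. The epoch length is
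$$T_k(\gamma)=\max\{D_{k,1},\gamma\}+V_k,\qquad \ell(\gamma):=\mathbb ET_k(\gamma).$$
Let $\mathrm{AoI}^\star$ be the least average age of a threshold rule. Under the conditions of [2, Theorem 1], this is also the optimum over causal stop-and-wait policies. Define
$$Y_k(\gamma)=\gamma T_k(\gamma)-\tfrac12\max\{D_{k,1},\gamma\}^2-\tfrac12\sum_{j=2}^{M_k}D_{k,j}^2 .$$
Appendix F shows that the root $\gamma^\star$ of $F(\gamma):=\mathbb EY_k(\gamma)$ is an optimal threshold. The last sum replaces the running moment estimates of [1] by an unbiased term.

**Assumption 2.** We have $\mathbb ED^4<\infty$, and the sampler knows numbers $\Gamma\ge\gamma^\star$, $0<\mu\le\ell(0)$ and $L\ge\ell(\Gamma)$.

The sampler runs Algorithm 1 with one step per epoch. It uses the threshold $\gamma_k=\min\{\Gamma,\max\{x_k,0\}\}$ and sets $y_k=Y_k(\gamma_k)+\mu(x_k-\gamma_k)$.

**Corollary 2.** Under Assumption 2, put $h=\ell(\gamma^\star)$ and $\sigma^2=\sup_{\gamma\in[0,\Gamma]}\operatorname{Var}Y_k(\gamma)$. For every $K$, the age $A(t)$ satisfies
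$$\mathbb E\int_0^{S_{K+1}}A(t)\,\mathrm dt-\mathrm{AoI}^\star\,\mathbb ES_{K+1}\le2\sqrt\kappa\,\frac{\sigma^2}{h^2}\ln\Big(1+\frac K{\sqrt\kappa}\Big)+8L\gamma^\star .$$

**Remark 2.** The bound in [1, Theorem 2] assumes bounded delays and boundedly many retransmissions. Its coefficient is a noise bound divided by $\mu^2$. Here $1/\mu^2$ is replaced by $\sqrt\kappa/h^2$, which is smaller when $h/\mu>\kappa^{1/4}$. Theorem 2 does not apply to this scalar problem, and we do not claim that Corollary 2 is optimal among all samplers.

## VI. Proofs of Main Results

### A. Proof for Theorem 1

Assume $f(\theta)=0$. All iterates are square integrable, by induction. Put $w_0=x_1$ and
$$w_k=x_k-\frac{\beta y_k}{\mu A_k}\quad(k\ge1),\qquad z_k=x_{k+1}+A_{k+1}(x_{k+1}-w_k)\quad(k\ge0).$$
By (5), $x_{k+1}-w_k=-(1-\beta)m_k/(2\mu A_k)$, and this also holds for $k=0$. Hence
$$A_kz_k=A_kx_k-\frac{\beta y_k}\mu-\frac{1-\beta}{2\mu}(A_k+2)m_k,\qquad A_{k-1}z_{k-1}=A_{k-1}x_k-\frac{1-\beta}{2\mu}A_km_{k-1}.$$
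Subtracting and using (4) gives
$$z_k=\bar z_k-\frac{y_k}{\mu A_k},\qquad \bar z_k:=\frac{A_{k-1}z_{k-1}+x_k}{A_k}=x_k+A_{k-1}(x_k-w_{k-1}). \tag{7}$$

Let $g_k=\nabla f(x_k)$ and define the potential $P_k=A_k\big(f(w_k)+\frac\mu2|z_k-\theta|^2\big)$. By (7) and convexity of the squared norm,
$$\begin{aligned}\frac{\mu A_k}2\mathbb E_k|z_k-\theta|^2\le{}&\frac{\mu A_{k-1}}2|z_{k-1}-\theta|^2+\Big[\frac\mu2|x_k-\theta|^2-\langle g_k,x_k-\theta\rangle\Big]\\&+A_{k-1}\langle g_k,w_{k-1}-x_k\rangle+\frac{\mathbb E_k|y_k|^2}{2\mu A_k}.\end{aligned}$$
The bracket is at most $-f(x_k)$ by strong convexity. The last inner product is at most $f(w_{k-1})-f(x_k)$ by convexity. So the right side is at most
$$P_{k-1}-A_kf(x_k)+\frac{\mathbb E_k|y_k|^2}{2\mu A_k}.$$
Smoothness and $L\beta^2=\mu$ give
$$A_k\mathbb E_kf(w_k)\le A_kf(x_k)-\frac\beta\mu|g_k|^2+\frac{\mathbb E_k|y_k|^2}{2\mu A_k}.$$
Add the two bounds, use $\mathbb E_k|y_k|^2\le|g_k|^2+\sigma^2$, and rearrange:
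$$\mathbb E|g_k|^2\le\mu\sqrt\kappa\,\omega_k(\mathbb EP_{k-1}-\mathbb EP_k)+\frac{\sqrt\kappa\,\sigma^2}{k+\sqrt\kappa},\qquad\omega_k=\frac{k+2\sqrt\kappa}{k+\sqrt\kappa}.$$

The weights $\omega_k$ decrease and are at most $2$, and $P_k\ge0$. By summation by parts, the first terms sum to at most $2\mu\sqrt\kappa P_0$. Strong convexity gives $P_0\le4\sqrt\kappa\Delta$, so this is at most $8L\Delta$. The second terms sum to at most $\sqrt\kappa\sigma^2\ln(1+n/\sqrt\kappa)$. ∎

### B. Proof for Theorem 2

We draw $H$ at random and follow the posterior variance of $\theta$. Logarithmic regret forces this variance down to about $1/n$. We show that each $\sigma^2$ of regret lowers its logarithm by at most about $4\sqrt\kappa/(1+\sqrt\kappa)^2$.

The idea that accurate queries carry little information appears in [22]. Following a posterior in continuous time is the device of stochastic localization [23]. The step that produces $\sqrt\kappa$ is Lemma 2.

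**Step 1: The prior.** For $r>0$, the substitution $x=(\sigma/r)x'$, $y=\sigma y'$ replaces $(H,b,\sigma)$ by $(H/r,b/\sigma,1)$. It preserves $\kappa$, rescales $\Delta$ and divides the regret by $\sigma^2$. We may therefore assume $\sigma=1$ and $L-\mu>4$, with $L-\mu$ as close to $4$ as we wish. Define $q\in(0,1)$ and $g$ by
$$q+\frac1q=h_0:=\frac{L+\mu}2,\qquad g=\frac{q^2}{1-q^2}.$$

Write $d=d_n$, and fix $\varepsilon\in(0,g/2)$ and a vector $b$ with $|b|^2=2\mu\Delta$. Positive constants $C,c,c'$ below depend only on $\mu,L,\Delta,\varepsilon$.

Let $H=h_0I+W$, where $W$ is symmetric with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/d)$ for $i\le j$. Put
$$G=\varphi(H),\qquad\varphi(h)=1/\max\{h,\mu\},\qquad\theta=Gb .$$
Then $\|G\|\le1/\mu$ and $|\theta|\le|b|/\mu$, and $\theta$ is the minimizer whenever $H\succeq\mu I$. The map $W\mapsto G$ is $\mu^{-2}$-Lipschitz in Frobenius norm, because $\varphi$ is $\mu^{-2}$-Lipschitz.

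We use Wigner's semicircle law and the convergence $\|W\|\to2$ in probability [24]. Under the semicircle law on $[-2,2]$, the functions $(h_0+t)^{-1}$ and $(h_0+t)^{-2}$ have means $q$ and $g$. By orthogonal invariance,
$$\mathbb EG=(q+o(1))I,\qquad\mathbb EG^2=(g+o(1))I. \tag{8}$$
Define
$$\mathcal K=\{H:\mu I\prec H\prec LI\},\qquad\mathcal A=\{H\in\mathcal K:\operatorname{tr}H^{-2}\ge(g-\varepsilon)d,\ \operatorname{tr}H^{-1}\le4d/L\}.$$
The functions $\|W\|$, $\|G\|_F/\sqrt d$ and $\operatorname{tr}G/d$ are $C$-Lipschitz. They converge in probability to $2$, $\sqrt g$ and $q$. Since $2<(L-\mu)/2$ and $q\le2/h_0<4/L$, Gaussian concentration gives $\mathbb P(H\notin\mathcal A)\le e^{-2cd}$ for large $d$.

Every $H\in\mathcal A$ gives an instance in $\mathcal Q_d$. Suppose that, along a subsequence of $n$, some learner has $R_n\le\rho\ln n$ for all $H\in\mathcal A$, where $\rho<\infty$ is fixed. It suffices to prove
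$$\rho\ge(g-2\varepsilon)/q^2. \tag{9}$$
Indeed, letting $\varepsilon\downarrow0$ gives the lower bound $1/(1-q^2)$. Letting $L-\mu\downarrow4$ gives $q\to(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which yields (6).

**Step 2: The posterior.** Let $x(t)=x_k$ for $t\in[k-1,k)$. With a standard Brownian motion $B$ in $\mathbb R^d$, set
$$Z_t=\int_0^tWx(u)\,\mathrm du+d^{-1/2}B_t .$$
We realize the observations as $y_k=Z_k-Z_{k-1}+h_0x_k-b$. From here on, the subscript $t$ denotes conditioning on the seed and on $Z$ up to time $t$. Define
$$\Lambda_t=\int_0^tx(u)x(u)^\top\mathrm du,\qquad s_t=x(t)^\top(I+\Lambda_t)^{-1}x(t),\qquad J_t=\ln\det(I+\Lambda_t)=\int_0^ts_u\,\mathrm du .$$
By Bayes' formula, the posterior of $W$ is Gaussian with density proportional to $\exp(-\frac12Q_t(W-\mathbb E_tW))$, where
$$Q_t(X)=d\operatorname{tr}\big[(\tfrac12I+\Lambda_t)X^2\big]. \tag{10}$$

Let $e_j$ be an orthonormal eigenbasis of $\Lambda_t$, with eigenvalues $\lambda_j$. In this basis the entries $W_{ij}$, $i\le j$, are conditionally independent with variances $(1+\delta_{ij})/(d(1+\lambda_i+\lambda_j))$. Consequently
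$$C_j:=\operatorname{Cov}_t\big(W,\langle e_j,Wx(t)\rangle\big)=\frac{e_jz_j^\top+z_je_j^\top}d,\qquad z_j:=\big((1+\lambda_j)I+\Lambda_t\big)^{-1}x(t). \tag{11}$$
These vectors satisfy
$$z_j^\top(I+\Lambda_t)z_j\le s_t,\qquad|z_j|^2\le\frac{s_t}{1+\lambda_j}. \tag{12}$$

For a bounded Lipschitz function $\psi(W)$, the filtering equation [25] and Gaussian integration by parts give
$$\mathrm d\,\mathbb E_t\psi=\sqrt d\,\big\langle\operatorname{Cov}_t(\psi,Wx(t)),\mathrm d\widetilde B_t\big\rangle,\qquad\operatorname{Cov}_t\big(\psi,\langle e_j,Wx(t)\rangle\big)=\mathbb E_t[\partial_{C_j}\psi]. \tag{13}$$
Here $\widetilde B$ is the innovation Brownian motion and $\partial_{C_j}$ is the derivative in direction $C_j$.

Put $\hat\theta_t=\mathbb E_t\theta$ and $\Phi_t=\mathbb E_t|\theta-\hat\theta_t|^2$. Apply (13) and Itô's formula to $\Phi_t=\mathbb E_t|\theta|^2-|\hat\theta_t|^2$. The process $\Phi$ has drift $-\chi_t$ and quadratic variation rate $\nu_t$, where
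$$\chi_t=d\sum_j\big|\mathbb E_t\partial_{C_j}\theta\big|^2,\qquad\nu_t=4d\sum_j\big(\mathbb E_t\langle\theta-\hat\theta_t,\partial_{C_j}\theta\rangle\big)^2. \tag{14}$$
By (8), $\Phi_0\to(g-q^2)|b|^2>0$.

**Step 3: Three estimates.** Put $p_t=\mathbb P_t(H\notin\mathcal A)$ and $\hat G_t=\mathbb E_tG$. Let $N=\sqrt{d\ln n}$, so that $\ln n=o(N)$ and $N=o(d)$. Let $\tau$ be the minimum of $n$ and the first time that one of the following holds:
$$\text{(a) }\Phi_t\le\frac{(\ln n)^2}n,\qquad\text{(b) }p_t\ge e^{-cd},\qquad\text{(c) }J_t\ge N,\qquad\text{(d) }\|\hat G_t-\hat G_0\|_F^2\ge N .$$
These processes are continuous, and for large $n$ none of the conditions holds at $t=0$. For $t<\tau$ and any fixed $c'>0$,
$$\sum_j\frac{\lambda_j}{1+\lambda_j}\le J_t=o(d),\qquad\|\hat G_t\|_F^2\le(q^2+o(1))d,\qquad d\,(p_t+e^{-c'd})=o(\Phi_t). \tag{15}$$
The last relation uses $d/\ln n\to\infty$. Here and in the lemmas, the $o(1)$ factors are deterministic and uniform over $t<\tau$.

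**Lemma 1.** For $t<\tau$,
$$\mathbb E_t\big[\mathbf 1_{\{H\in\mathcal A\}}|Hx(t)-b|^2\big]\ge(1-o(1))\max\{s_t,\mu^2\Phi_t\}.$$

**Lemma 2.** For $t<\tau$,
$$\Psi_t:=\sup\big\{\mathbb E_t\langle u,\theta\rangle^2:u^\top(I+\Lambda_t)u\le1\big\}\le\frac{1+o(1)}{g-2\varepsilon}\,\Phi_t .$$

**Lemma 3.** For $t<\tau$,
$$\chi_t\le\Big(\frac{q^2}{g-2\varepsilon}+o(1)\Big)s_t\Phi_t,\qquad\nu_t\le\frac Cd\,s_t\Phi_t^2 .$$

The proofs are in Appendices A–C.

**Step 4: Conclusion.** Integrate Lemma 1 over $[0,\tau]$ and use the assumed regret bound. This gives
$$\mathbb EJ_\tau\le(\rho+o(1))\ln n,\qquad\mathbb E\tau=O(n/\ln n). \tag{16}$$
By Markov's inequality, stopping at time $n$ or through (c) has probability $o(1)$. Since $p_t$ is a martingale with $p_0\le e^{-2cd}$, stopping through (b) has probability at most $e^{-cd}$.

By (11)–(13), the martingale $\hat G$ has quadratic variation rate at most $d\mu^{-4}\sum_j\|C_j\|_F^2\le4\mu^{-4}s_t$. Thus $\mathbb E\|\hat G_\tau-\hat G_0\|_F^2=O(\ln n)$, and stopping through (d) also has probability $o(1)$.

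So (a) holds at $\tau$ with probability $1-o(1)$. Since always $\Phi_\tau\le C$,
$$\ln\Phi_0-\mathbb E\ln\Phi_\tau\ge(1-o(1))\ln n .$$
Now apply Itô's formula to $\ln\Phi$. Its martingale part has quadratic variation at most $CN/d$ up to $\tau$, so it has mean zero. Lemma 3 gives
$$\ln\Phi_0-\mathbb E\ln\Phi_\tau=\mathbb E\int_0^\tau\Big(\frac{\chi_t}{\Phi_t}+\frac{\nu_t}{2\Phi_t^2}\Big)\mathrm dt\le\Big(\frac{q^2}{g-2\varepsilon}+o(1)\Big)\mathbb EJ_\tau .$$
The last two displays and (16) prove (9). ∎

### C. Proof for Theorem 3

Rescale so that $\sigma=1$. Constants $C$ do not depend on $n$ or $d$.

*Lower bound.* Take $H=\mu I$. Give the coordinates of $b$ independent densities $r^{-1}\cos^2(\pi u/2r)$ on $[-r,r]$, with $r^2=2\mu\Delta/d$. All these instances lie in $\mathcal Q_d$, and each density has Fisher information $\pi^2/r^2=Cd$.

The vector $\mu x_k$ estimates $b$ from the $k-1$ observations $\mu x_i-y_i=b-\xi_i$. The van Trees inequality [26] bounds the Bayes risk of each coordinate below by the reciprocal of the total information $(k-1)d+Cd$. Hence
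$$R_n^\star(d)\ge\sum_{k\le n}\frac1{k-1+C}=\ln n-O(1).$$

*Upper bound.* As in [11], [12], we estimate the curvature. We add a test that controls the expected cost of a bad estimate.

Fix $\varepsilon\in(0,1/8)$. Put $u=\sqrt{6\ln\ln n}$ and $r=(2+u/\sqrt d)/(\varepsilon\mu)$. Query $\pm r$ times each coordinate vector, at total cost $O(d+\ln\ln n)=o(\ln n)$. The difference quotients form a matrix $H+E$, where $E$ has i.i.d. $\mathcal N(0,1/(2dr^2))$ entries.

A standard Gaussian $d\times d$ matrix has norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$. So the event $\mathcal E=\{\|E\|\le\varepsilon\mu\}$ fails with probability at most $(\ln n)^{-3}$. Let $\hat H$ be the symmetric part of $H+E$, with its eigenvalues clipped to $[\mu/2,2L]$.

Restart the index at $x_1=0$ and iterate
$$x_{k+1}=x_k-\frac{\hat H^{-1}y_k}{k+2\kappa}.$$
Before querying $x_k$, $k\ge2$, raise an alarm if $k|x_k-x_{\lfloor k/2\rfloor}|^2>(\ln n)^2$. After an alarm, run Algorithm 1 afresh, at conditional cost at most $C\ln n$.

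To analyze this learner, condition on the estimation phase and continue the recursion as if no alarm occurred. With $M=H\hat H^{-1}$, the gradients $g_k=Hx_k-b$ satisfy
$$g_{k+1}=\Big(I-\frac M{k+2\kappa}\Big)g_k-\frac{M\xi_k}{k+2\kappa}.$$

On $\mathcal E$ we have $\|M-I\|\le2\varepsilon$, so
$$\mathbb E|g_{k+1}|^2\le\Big(1-\frac{1-2\varepsilon}{k+2\kappa}\Big)^2\mathbb E|g_k|^2+\frac{(1+2\varepsilon)^2}{(k+2\kappa)^2},\qquad|g_1|^2\le2L\Delta .$$
Thus $\mathbb E|g_k|^2\le v_k$ for a sequence that does not depend on $n$ or $d$ and satisfies $kv_k\to(1+2\varepsilon)^2/(1-4\varepsilon)$. Each $x_k-x_{\lfloor k/2\rfloor}$ is Gaussian with second moment at most $C/k$. An alarm therefore has probability at most $Cne^{-(\ln n)^2/C}=o(1)$.

Off $\mathcal E$, the matrix $M$ is still self-adjoint for the inner product $\langle v,\hat H^{-1}w\rangle$, with spectrum in $[1/(2\kappa),2\kappa]$. Hence $g_k=\Pi_kg_{\lfloor k/2\rfloor}+\zeta_k$, where $\Pi_k$ has norm at most $1-1/C$ for that inner product and $\mathbb E|\zeta_k|^2\le C/k$. It follows that
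$$|g_k|\le C\big(|x_k-x_{\lfloor k/2\rfloor}|+|\zeta_k|\big).$$
The queries made before an alarm then cost at most $C(\ln n)^3$ in expectation. So the complement of $\mathcal E$ contributes $O(1)$ to the regret.

Altogether, $\limsup_n R_n^\star(d_n)/\ln n\le(1+2\varepsilon)^2/(1-4\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

## VII. Conclusion

For smooth strongly convex problems, momentum with growing memory lowers the worst-case coefficient of $\sigma^2\ln n$ from the order $\kappa$ of Robbins–Monro to at most $\sqrt\kappa$. When $d/\ln n\to\infty$, no algorithm improves on this by more than a factor of four. When $d/\ln n\to0$, unknown curvature has no first-order cost on quadratics with isotropic Gaussian noise. The exact constant in high dimension, and the behavior when $d$ is proportional to $\ln n$, remain open.

## Appendix A: Proof for Lemma 1

In Appendices A–C we fix $t<\tau$, work under the posterior, and drop $t$ from the notation.

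Since $1+\lambda_j+\lambda_l\le(1+\lambda_j)(1+\lambda_l)$, equation (11) gives
$$\operatorname{Var}\langle e_j,Wx\rangle=\langle e_j,C_jx\rangle\ge\frac{\langle z_j,x\rangle}d\ge\frac s{d(1+\lambda_j)}.$$
By (15), the Gaussian vector $v=Hx-b$ therefore has $\mathbb E|v|^2\ge(1-o(1))s$. Any Gaussian vector satisfies $\mathbb E|v|^4\le3(\mathbb E|v|^2)^2$. By Cauchy–Schwarz, the event $H\notin\mathcal A$ carries at most a fraction $\sqrt{3p}=o(1)$ of $\mathbb E|v|^2$. This proves the first bound.

Let $x'$ be the projection of $x$ onto the centered ball of radius $|b|/\mu$, which contains $\theta$. On $\mathcal A$ we have $|v|\ge\mu|x-\theta|\ge\mu|x'-\theta|$. Also $\mathbb E[\mathbf 1_{\{H\in\mathcal A\}}|x'-\theta|^2]\ge\Phi-Cp$. By (15), this proves the second bound. ∎

## Appendix B: Proof for Lemma 2

Fix $u\ne0$ with $u^\top(I+\Lambda)u\le1$, so that $|u|\le1$. We split off from $H$ an independent random part of rank two.

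Let $\eta$ be the centered Gaussian vector on $u^\perp$ with density proportional to $\exp(-\frac d2\eta^\top(I+\Lambda)\eta)$. Write its covariance on $\mathbb R^d$ as $\Omega/d$. Then $0\preceq\Omega\preceq I$. Cauchy interlacing and (15) give
$$\operatorname{tr}(I-\Omega)\le1+\sum_j\frac{\lambda_j}{1+\lambda_j}=o(d).$$

Put $X(\eta)=u\eta^\top+\eta u^\top$. Since $\eta\perp u$, we have $X(\eta)^2=|\eta|^2uu^\top+|u|^2\eta\eta^\top$. By (10),
$$Q(X(\eta))=d\big[|\eta|^2u^\top(I+\Lambda)u+|u|^2\eta^\top\Lambda\eta\big]\le d\,\eta^\top(I+\Lambda)\eta .$$
So $\eta\mapsto X(\eta)$ is a contraction between the norms defined by the two precision forms. The covariance of $X(\eta)$ is therefore dominated by that of $H$. We may thus write
$$H=H_0+X(\eta),$$
with $H_0$ Gaussian and independent of $\eta$.

The set $\mathcal K$ is convex. If $H_0\notin\mathcal K$, at least one of $H_0\pm X(\eta)$ lies outside $\mathcal K$. Symmetry of $\eta$ gives $\mathbb P(H_0\notin\mathcal K)\le2p$. If both $H$ and $H_0$ lie in $\mathcal K$, interlacing for a rank-two perturbation gives $|\operatorname{tr}H^{-2}-\operatorname{tr}H_0^{-2}|\le2\mu^{-2}$. So, with probability at least $1-3p$,
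$$H_0\in\mathcal K,\qquad\operatorname{tr}H_0^{-2}\ge(g-\varepsilon)d-2\mu^{-2}. \tag{17}$$

Given such an $H_0$, let $\Pi$ project onto the orthogonal complement of the two vectors $H_0^{-1}b-\hat\theta$ and $H_0^{-1}u$. When $H\in\mathcal K$, the equation $H\theta=b$ reads
$$\theta-\hat\theta=(H_0^{-1}b-\hat\theta)-\langle\eta,\theta\rangle H_0^{-1}u-\langle u,\theta\rangle H_0^{-1}\eta .$$
Applying $\Pi$ gives
$$|\theta-\hat\theta|\ge|\langle u,\theta\rangle|\,|\Pi H_0^{-1}\eta| .$$

Moreover, under (17),
$$\mathbb E\big[|\Pi H_0^{-1}\eta|^2\mid H_0\big]\ge\frac{\operatorname{tr}H_0^{-2}-\mu^{-2}(\operatorname{tr}(I-\Omega)+2)}d\ge g-\varepsilon-o(1).$$
Given $H_0$, the norm $|\Pi H_0^{-1}\eta|$ is a $1/(\mu\sqrt d)$-Lipschitz function of a standard Gaussian vector. Its square is therefore at least $g-2\varepsilon$, except with probability $e^{-c'd}$.

Hence $(g-2\varepsilon)\langle u,\theta\rangle^2\le|\theta-\hat\theta|^2$ outside an event of probability at most $4p+e^{-c'd}$. Since $|\langle u,\theta\rangle|\le C$, relation (15) yields
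$$(g-2\varepsilon)\,\mathbb E\langle u,\theta\rangle^2\le\Phi+C(p+e^{-c'd})=(1+o(1))\Phi ,$$
uniformly in $u$. ∎

## Appendix C: Proof for Lemma 3

Define $r_j$ by
$$-d\,\partial_{C_j}\theta=\langle z_j,\theta\rangle Ge_j+r_j .$$
On $\mathcal K$ we have $\partial_{C_j}\theta=-GC_j\theta$, so $r_j=\langle e_j,\theta\rangle Gz_j$. Elsewhere the Lipschitz bound on $G$ gives $|r_j|\le C|z_j|$ almost surely.

Note that $\hat\theta^\top(I+\Lambda)^{-1}\hat\theta$ is the supremum of $\langle u,\hat\theta\rangle^2$ over $u^\top(I+\Lambda)u\le1$. It is therefore at most $\Psi$. By (12), (15) and Lemma 2,
$$\sum_j\mathbb E|r_j|^2\le Cs\big(\mathbb E[\theta^\top(I+\Lambda)^{-1}\theta]+dp\big)\le Cs(\Psi+\Phi+dp)\le Cs\Phi. \tag{18}$$

By (10), $Q(X)\ge\frac d2\|X\|_F^2$. The Gaussian Poincaré inequality then gives $\operatorname{Var}\langle v,Ge_j\rangle\le C/d$ for every unit vector $v$. Also $\mathbb E\langle z_j,\theta\rangle^2\le s\Psi$ by (12). By Cauchy–Schwarz,
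$$\big|\mathbb E[\langle z_j,\theta\rangle Ge_j]\big|^2\le s\Psi\sup_{|v|=1}\mathbb E\langle v,Ge_j\rangle^2\le s\Psi\big(|\hat Ge_j|^2+C/d\big).$$
Insert this and (18) into (14), and use the triangle inequality:
$$\sqrt\chi\le\Big(s\Psi\,\frac{\|\hat G\|_F^2+C}d\Big)^{1/2}+\Big(\frac{Cs\Phi}d\Big)^{1/2}.$$
The bound on $\chi$ follows from (15) and Lemma 2. Similarly,
$$\nu\le\frac8d\Big(s\Psi\sum_j\mathbb E\langle G(\theta-\hat\theta),e_j\rangle^2+\Phi\sum_j\mathbb E|r_j|^2\Big)\le\frac Cd\,s\Phi^2 .\qquad∎$$

## Appendix D: Proof for Proposition 1

Rescale so that $\sigma=1$. Put $\varrho(u)=u^2/(2u-1)$ for $u>1/2$, and $\varrho(u)=\infty$ otherwise. We show that in both cases some $c>0$ satisfies $\rho_h\ge\varrho(ch)$ for $h=\mu$ and $h=L$. This implies (3), because $1/\varrho(u)=1-(1-1/u)^2$ for $u>1/2$ and
$$\max_{h\in\{\mu,L\}}\Big|1-\frac1{ch}\Big|\ge\frac{\kappa-1}{\kappa+1}.$$

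*Case (i).* We may assume that $\rho_\mu$ and $\rho_L$ are finite. With $\lambda_k=h\eta_k$, the numbers $v_k=h^2\mathbb E(x_k-\theta)^2$ satisfy $v_{k+1}=(1-\lambda_k)^2v_k+\lambda_k^2$. For large $k$, the inequality $1-u\le-\ln u$ gives
$$\frac{\lambda_k^2}{v_{k+1}}\le\ln\frac{v_{k+1}}{v_k}-2\ln(1-\lambda_k).$$

Both regrets are $O(\ln n)$, so along a subsequence $v_{n+1}\le C/n$ for both slopes. Put $c_n=\sum_{k\le n}\eta_k/\ln n$. Along that subsequence,
$$0\le\sum_{k\le n}\frac{\lambda_k^2}{v_{k+1}}\le\big((2+o(1))hc_n-1+o(1)\big)\ln n .$$
By Cauchy–Schwarz, $(hc_n\ln n)^2\le R_{n+1}\sum_{k\le n}\lambda_k^2/v_{k+1}$. So $c_n$ is bounded above and away from zero. Any limit point $c$ satisfies $(hc)^2\le\rho_h(2hc-1)$ for both slopes, as required.

*Case (ii).* Put $r=(1-a)/a$ and $u_k=x_k-\theta-r\eta_km_{k-1}$. Since $m_k=y_k-r(m_k-m_{k-1})$,
$$u_{k+1}=(1-h\eta_k)u_k-\eta_k\xi_k+\delta_k,\qquad|\delta_k|\le Ck^{-2}(|m_k|+|m_{k-1}|).$$
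Let $U_k=1+\max_{i\le k}\mathbb Eu_i^2$. The recursion for $m_k$ gives $\mathbb Em_k^2\le CU_k$. Then $U_{k+1}\le(1+Ck^{-2})U_k$ for large $k$, so $U_k$ is bounded. Therefore
$$\mathbb Eu_{k+1}^2=(1-h\eta_k)^2\mathbb Eu_k^2+\eta_k^2+O\big(k^{-2}(\mathbb Eu_k^2)^{1/2}+k^{-3}\big).$$

This first gives $\mathbb Eu_k^2\to0$. It then shows that $t_k=k\,\mathbb Eu_k^2$ satisfies
$$t_{k+1}-t_k=\frac{c^2-(2ch-1)t_k+o(1)}k .$$
Thus $h^2t_k\to\varrho(ch)$. Since $\mathbb E(x_k-\theta-u_k)^2=O(k^{-2})$, we obtain $\rho_h=\varrho(ch)$. ∎

## Appendix E: Proof for Corollary 1

In an eigenbasis of $H$, Algorithm 1 acts separately on each coordinate. Coordinate $i$ has curvature $h_i\in[\mu,L]$, noise variance at most $\Sigma_{ii}$, and initial gap $h_i\theta_i^2/2$. Apply Theorem 1 to it, divide by $2h_i$, and sum over $i$. This gives the upper bound.

For the converse, Theorem 2 provides, for large $n$, an instance with $R_n\ge\frac14\sqrt\kappa\sigma^2\ln n$ and $B=\sigma^2\operatorname{tr}H^{-1}/(2d)\le2\sigma^2/L$. Smoothness gives $\widetilde R_n\ge R_n/(2L)$, and the claim follows. ∎

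## Appendix F: Proof for Corollary 2

The variable $M_k-1$ is geometric on $\{0,1,\dots\}$ with mean $\bar m=\alpha/(1-\alpha)$ and second factorial moment $2\bar m^2$. Hence
$$\tfrac12\mathbb EV^2-(\mathbb EV)^2=\tfrac12\bar m\,\mathbb ED^2=\tfrac12\mathbb E\sum_{j=2}^{M_k}D_{k,j}^2 .$$
Differentiation gives $F'=\ell$. Since $F(0)<0$ and $\ell\ge\mu$, the root $\gamma^\star$ is positive and unique. Define
$$r(\gamma)=\tfrac12\mathbb ET(\gamma)^2-(\gamma^\star+\mathbb EV)\ell(\gamma)=(\gamma-\gamma^\star)\ell(\gamma)-F(\gamma)=\int_{\gamma^\star}^\gamma(\ell(\gamma)-\ell(u))\,\mathrm du .$$
The function $\ell$ is nondecreasing and $1$-Lipschitz, so $0\le r(\gamma)\le(\gamma-\gamma^\star)^2/2$.

The age accumulated in epoch $k$ is $T_k^2/2+D^F_{k,1}T_{k-1}$, with $T_0=0$. A fixed threshold thus has average age $\mathbb ED^F+\mathbb EV+\gamma^\star+r(\gamma)/\ell(\gamma)$. So $\gamma^\star$ is optimal and $\mathrm{AoI}^\star=\mathbb ED^F+\mathbb EV+\gamma^\star$.

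The threshold $\gamma_k$ depends only on earlier epochs. The AoI regret therefore equals
$$\sum_{k\le K}\mathbb Er(\gamma_k)-\mathbb ED^F\,\mathbb ET_K\le\frac12\sum_{k\le K}\mathbb E(\gamma_k-\gamma^\star)^2. \tag{19}$$

Let $[x]$ be the projection of $x$ onto $[0,\Gamma]$, and define $f$ by $f'(x)=F([x])+\mu(x-[x])$. The slopes of $f'$ lie in $[\mu,L]$. The observation $y_k$ is unbiased for $f'(x_k)$ with variance at most $\sigma^2$, which is finite because $\mathbb ED^4<\infty$. Also $f(0)-f(\gamma^\star)\le h(\gamma^\star)^2/2=:\Delta$. So Assumption 1 holds.

We have $\ell(u)\ge h\min\{1,u/\gamma^\star\}$ for $u\ge0$. Integrating gives
$$|f'(x_k)|\ge|F(\gamma_k)|\ge\tfrac h2|\gamma_k-\gamma^\star|.$$
So (19) is at most $2R_K/h^2$. Apply Theorem 1, and note that $16L\Delta/h^2\le8L\gamma^\star$ because $h\ge\gamma^\star$. ∎
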